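# One List for All Weights: The Union of the N-Best Lists of a Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A recognizer ranks the state sequences of a hidden Markov model (HMM) by a weighted sum of $d$ knowledge sources. We ask how many sequences are on the N-best list for at least one choice of weights. Suppose that every source is a sum of real arc scores on a trellis with $m$ time steps and $\gamma$ states, and that ties are broken lexicographically. We prove that the number is at most $N^{1+\varepsilon}(\gamma/\varepsilon)^{O(d\log m)}$ for every $0<\varepsilon\le1$, and at most $N(m\gamma)^{O(d\log m)}$. This extends the quasi-polynomial bound for parametric shortest paths from $N=1$ to all $N$. The second bound is optimal up to the constant in the exponent when $\gamma=m$, $2\le d\le\sqrt m$ and $N\le 2^{m/2}$. For fixed $d$ we also give a randomized anytime algorithm. It produces a single list in which, for all weights and all $N$, the $N$th best sequence appears within $N^{1+\varepsilon}(\gamma/\varepsilon)^{O(\log m)}$ operations.

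## 1 Introduction

A speech recognizer combines knowledge sources such as an acoustic model, a language model and an insertion penalty. Their weights are often tuned on N-best lists [Ostendorf *et al.* 1991], although the lists themselves depend on the weights. A common remedy is to decode again when the weights change and to merge the lists into a pool, until the pool stops growing [Och 2003].

Nilsson and Goldberger [2001] gave a sequential algorithm that frees the user from choosing $N$ before decoding. The weights, however, enter their forward-backward pass and must be chosen first. We ask whether the weights can be left open as well. Is there one list that contains, near its beginning, the N best sequences for every $N$ and every choice of weights? The answer depends on the size of $\mathcal L_N$, the union of the N-best lists over all weights.

The case $N=1$ is the parametric shortest path problem. For two sources on a graph with $n$ nodes, there are at most $n^{O(\log n)}$ optimal paths [Gusfield 1980], and this is attained [Carstensen 1983] [Mulmuley and Shah 2001]. The number is polynomial when the treewidth is bounded [Fernández-Baca and Slutzki 1994]. More sources are treated in [Gajjar and Radhakrishnan 2019] and [Barth *et al.* 2022], and the cell counting method of [Mulmuley 1999] gives $n^{O(d\log n)}$. Bounded integer scores give polynomial bounds for fixed $d$ [Pachter and Sturmfels 2004], but acoustic scores are not of this kind. We claim nothing new for $N=1$.

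For $N>1$ there is a large literature with fixed weights [Eppstein 2014], but we know of no study of $|\mathcal L_N|$. Mulmuley's method, applied to a divide and conquer N-best computation, gives $(Nm\gamma)^{O(d\log m)}$. Here the exponent of $N$ grows with both the length of the utterance and the number of sources.

We bring that exponent down to one. For sources that are sums of arc scores, Theorem 1 gives

$$|\mathcal L_N|\le N\,(m\gamma)^{O(d\log m)}\qquad\text{and}\qquad|\mathcal L_N|\le N^{1+\varepsilon}(\gamma/\varepsilon)^{O(d\log m)} .$$

For fixed $\gamma$, $d$ and $\varepsilon$, the last expression is $N^{1+\varepsilon}$ times a polynomial in $m$. Theorem 2 produces the list sequentially when $d$ is fixed. Theorem 3 matches the first bound in the range stated in the abstract.

The proof combines Gusfield's halving of the time axis, an inequality for Minkowski sums in the style of [Weibel 2012], and random sampling estimates in the style of [Clarkson and Shor 1989] and [Chazelle and Friedman 1990]. We prove the versions that we need. The new ingredient is a weighted count over all list lengths at once, for which the cost of a halving does not depend on $N$.

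## 2 Basic Structure

The trellis has one start state $x_0$ and at most $\gamma$ states at each of the times $1,\dots,m$. Some transitions may be forbidden, and $\mathcal X\ne\emptyset$ is the set of allowed state sequences. Given the observations, the sequence $x$ has the *feature vector*

$$F(x)=\sum_{t=1}^m F_t(x_{t-1},x_t)\in\mathbb R^d,\tag{1}$$

with one coordinate for each knowledge source. The vectors $F_t(s,s')$ are arbitrary. Under the weights $\theta\in\mathbb R^d$, the score of $x$ is $\theta\cdot F(x)$. The plain HMM has $F_t=(\log P(x_t|x_{t-1}),\log P(y_t|x_t))$ and $\theta=(1,1)$.

Throughout, $\gamma\ge2$, $2\le d\le m$ and $k=d-1$. We write $\log$ for the logarithm to base 2, and $\mathbb N=\{0,1,\dots\}$.

A *family* is a finite set $A$ with a feature map $F:A\to\mathbb R^d$ and a fixed linear order. For state sequences, the fixed order is the lexicographic one. The weights $\theta$ rank $A$ by decreasing score. Ties are broken by decreasing lexicographic order of $F$, and then by the fixed order. Let $r_\theta(a)$ be the position of $a$, the best member having position 1. In the family $\mathcal X$ we put

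$$r(x)=\min_\theta r_\theta(x),\qquad \mathcal L_N=\{x\mid r(x)\le N\}.\tag{2}$$

Apart from ties, $r(x)$ is the Tukey depth of $F(x)$ among the feature vectors.

A subfamily inherits the features and the fixed order. The product $A\times B$ has features $F(a)+F(b)$ and the lexicographic product of the fixed orders. We use four elementary facts.

**(F1)** Call $\theta$ *generic* if, in each of the finitely many families considered, different feature vectors get different scores. Every $\theta$ induces the same rankings as some generic vector, namely $\theta+(\eta,\eta^2,\dots,\eta^d)$ for small $\eta>0$.

**(F2)** Passing to a subfamily does not increase the rank of a member.

**(F3)** In $A\times B$ we have $r_\theta(a,b)\ge r_\theta(a)\,r_\theta(b)$. Indeed, if $a'$ is ranked no later than $a$ and $b'$ no later than $b$, then $(a',b')$ is ranked no later than $(a,b)$.

**(F4)** The least-norm solution of a feasible finite system of non-strict linear inequalities in $n$ variables is also the least-norm solution of a subsystem of at most $n$ inequalities. This follows from the Karush-Kuhn-Tucker conditions and Carathéodory's theorem for cones.

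We shall rank several families under the same weights. For $j\in\mathbb N^n$ define

$$U_j(A_1,\dots,A_n)=\#\{(a_1,\dots,a_n)\mid\text{some }\theta\text{ has }r_\theta(a_i)\le2^{j_i}\text{ for all }i\},\tag{3}$$

where $a_i$ belongs to $A_i$ and is ranked in $A_i$. We write $|j|=j_1+\dots+j_n$. The tuples counted by $U_0$ are called *winning*. For a set $I$ of indices, $A_I$ denotes the tuple $(A_i)_{i\in I}$.

## 3 Introducing the method

### 3.1 The most likely state sequence

Up to scaling, the weights have $k$ degrees of freedom. For this reason it is enough to study $k$ families at a time.

**Lemma 1** *For $n\ge k$,*
$$U_0(A_1,\dots,A_n)\le2\sum_{|I|=k}U_0(A_I).$$

**Proof:** For each winning tuple $a$, fix a generic $\theta(a)$ under which it wins. After a small perturbation and a rescaling, its last coordinate is some $\sigma(a)\in\{1,-1\}$. Choose $\eta>0$ below all the positive margins $\theta(a)\cdot(F(a_i)-F(b))$, where $a$ is winning, $b\in A_i$ and $F(b)\ne F(a_i)$. Put

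$$C_\sigma(a_i)=\{\theta\mid\theta_d=\sigma,\ \ \theta\cdot(F(a_i)-F(b))\ge\eta\ \text{ for all }b\in A_i\text{ with }F(b)\ne F(a_i)\}.$$

Let $a$ be winning and $\sigma=\sigma(a)$. The polyhedron $\bigcap_iC_\sigma(a_i)$ contains $\theta(a)$. Let $\theta^*$ be its point of least norm. There are $k$ free variables, so by (F4) there is a set $I$ of $k$ indices such that $\theta^*$ is the point of least norm in $\bigcap_{i\in I}C_\sigma(a_i)$.

Thus $\sigma$, $I$ and the winning subtuple $(a_i)_{i\in I}$ determine $\theta^*$. In turn, $\theta^*$ determines all of $a$. Indeed, $F(a_i)$ is the only feature vector of highest score in $A_i$ under $\theta^*$, and $a_i$ is the first member with that feature vector. Counting the possible $\sigma$, $I$ and subtuples gives the inequality. •

Now consider $k$ segments of the trellis. Fixing their middle states, in at most $\gamma^k$ ways, turns them into $2k$ segments of half the length. Lemma 1 returns us to $k$ segments at a cost of $2\binom{2k}k\le4^k$. So for $N=1$ each halving costs a factor $(4\gamma)^k$. For $d=2$ this is essentially Gusfield's argument.

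### 3.2 Longer lists

A bound on the number of winners does not by itself say anything about longer lists.

**Example** Let $d=2$. Take a family whose feature vectors are the corners of an equilateral triangle, together with $M$ points on a short arc of a small concentric circle, facing one corner. Only the three corners are ever first. Each of the other $M$ points is second when $\theta$ points from the centre towards it. Here $M$ can be arbitrarily large.

We must therefore follow the lists through the halvings. If every segment keeps a list of length $N$, then each segment dropped as in Lemma 1 costs a factor $N$, and this happens at every halving. By (F3) this is wasteful, since the ranks of the two halves of a listed sequence have product at most $N$.

To exploit this, fix $0<\varepsilon\le1$ and define

$$Z(A_1,\dots,A_n)=\sum_{j\in\mathbb N^n}2^{-(1+\varepsilon)|j|}\,U_j(A_1,\dots,A_n).\tag{4}$$

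A list of length $2^{j_i}$ now has weight $2^{-(1+\varepsilon)j_i}$. These weights multiply when the lengths do. Moreover, dropping a family should cost about $\sum_{j_i}2^{j_i}2^{-(1+\varepsilon)j_i}=O(1/\varepsilon)$, whatever $N$ is. The next section proves this.

## 4 The general bound

One halving consists of three phases.

- SPLITTING PHASE: the $k$ families are replaced by $2k$ families of half the length.
- SAMPLING PHASE: their lists are compared, in both directions, with the winners of random subfamilies.
- REDUCTION PHASE: Lemma 1 is applied to the random subfamilies, which brings us back to lists in $k$ families.

### 4.1 Splitting phase

**Lemma 2** *(a) Suppose that each $A_i$ is partitioned into at most $\gamma$ subfamilies. Then $Z(A_1,\dots,A_k)\le\gamma^k\max Z(A_1',\dots,A_k')$, where $A_i'$ ranges over the parts of $A_i$.*

*(b) $Z(A_1\times B_1,\dots,A_k\times B_k)\le4^k\,Z(A_1,\dots,A_k,B_1,\dots,B_k)$.*

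**Proof:** By (F2), a tuple counted by $U_j(A_1,\dots,A_k)$ is also counted by $U_j$ of the parts that contain its members. This gives (a).

For (b), suppose that $r_\theta(a_i,b_i)\le2^{j_i}$ for all $i$. Put $j_i'=\lceil\log r_\theta(a_i)\rceil$ and $j_i''=j_i+1-j_i'$. By (F3) we have $j_i'\le j_i$. Since $r_\theta(a_i)>2^{j_i'-1}$, (F3) also gives $r_\theta(b_i)\le2^{j_i''}$. Hence

$$U_j(A_1\times B_1,\dots,A_k\times B_k)\le\sum_{j'+j''=j+(1,\dots,1)}U_{(j',j'')}(A_1,\dots,A_k,B_1,\dots,B_k).$$

Each pair $(j',j'')$ occurs for at most one $j$, and then $|j|=|j'|+|j''|-k$. Summing with the weights in (4) gives the factor $2^{(1+\varepsilon)k}\le4^k$. •

### 4.2 Sampling phase

Given $j\in\mathbb N^n$, mark each member of $A_i$ with probability $p_i=2^{-j_i}$, all independently. Let $R_i$ be the subfamily of marked members, and put

$$V_j(A_1,\dots,A_n)=\mathbb E\,U_0(R_1,\dots,R_n).$$

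Define $g(0)=1$ and $g(u)=\exp(-2^{u-2})$ for $u\ge1$. Direct summation gives

$$\sum_{u\ge0}4^ug(u)<24.\tag{5}$$

**Lemma 3** *For any families $A_1,\dots,A_n$ and any $j\in\mathbb N^n$,*

$$U_j\le e^n\,2^{|j|}\,V_j,\tag{6}$$

$$V_j\le2^d\,2^{-|j|}\sum_{u\in\mathbb N^n}g(u_1)\cdots g(u_n)\,U_{j+u}.\tag{7}$$

**Proof:** Let $a$ be counted by $U_j$, with weights $\theta$. It wins in the marked subfamilies if every $a_i$ is marked and nothing ranked before it is marked. This has probability at least $\prod_ip_i(1-p_i)^{2^{j_i}-1}\ge e^{-n}2^{-|j|}$. Summing over $a$ proves (6).

For (7), fix any tuple $a$, and regard the families as disjoint sets. Let $Y$ consist of the members $b\ne a_i$ of all the $A_i$, except those that have $F(b)=F(a_i)$ and follow $a_i$ in the fixed order. To each $b\in Y\cap A_i$ attach the probability $p_b=p_i$ and the inequality

$$\theta\cdot(F(a_i)-F(b))\ge1.$$

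For $S\subseteq Y$, let $\mathrm{opt}(S)$ be the least-norm solution of the inequalities of $S$, if they are feasible. Let $R$ be the marked part of $Y$. If $a$ wins in the marked subfamilies, then all $a_i$ are marked and, by (F1) and rescaling, $R$ is feasible. These two events are independent.

Obtain $R'$ from $R$ by deleting each member independently with probability $1/2$. Let $\theta$ be one of the finitely many possible values of opt, and let $Y_\theta$ be the set of members whose inequality it violates. Consider the event

$$E_\theta=\{\mathrm{opt}(R')=\theta\ \text{ and }\ R\cap Y_\theta=\emptyset\}.$$

If $\mathrm{opt}(R)=\theta$, then (F4) provides at most $d$ members of $R$ whose survival in $R'$ implies $E_\theta$. Therefore

$$\Pr[E_\theta]\ge2^{-d}\Pr[\mathrm{opt}(R)=\theta].$$

On the other hand, $\mathrm{opt}(R')=\theta$ implies $R'\cap Y_\theta=\emptyset$. Given $R'$, the members $b\notin R'$ are independently absent from $R$, each with probability $(1-p_b)/(1-p_b/2)\le e^{-p_b/2}$. Every member ranked before $a_i$ under $\theta$ lies in $Y_\theta$. Hence

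$$\Pr[E_\theta]\le\Pr[\mathrm{opt}(R')=\theta]\,\exp\Big(-\tfrac12\sum_ip_i\,(r_\theta(a_i)-1)\Big).$$

Combining the two estimates and summing over $\theta$, we obtain

$$\Pr[a\text{ wins}]\le2^d\,2^{-|j|}\max_\theta\,\exp\Big(-\tfrac12\sum_ip_i\,(r_\theta(a_i)-1)\Big).$$

For a maximizing $\theta$, let $u_i\ge0$ be the least integer with $r_\theta(a_i)\le2^{j_i+u_i}$. Then $a$ is counted by $U_{j+u}$. If $u_i\ge1$, then $r_\theta(a_i)-1\ge2^{j_i+u_i-1}$. So the exponential is at most $g(u_1)\cdots g(u_n)$. Summing over $a$ proves (7). •

### 4.3 Reduction phase

The next lemma extends Lemma 1 from winners to lists of all lengths.

**Lemma 4** *For any $2k$ families,*
$$Z(A_1,\dots,A_{2k})\le(2^{13}/\varepsilon)^k\max_{|I|=k}Z(A_I).$$

**Proof:** Apply Lemma 1 to the marked subfamilies and take expectations. With (6) this gives

$$Z(A_1,\dots,A_{2k})\le2e^{2k}\sum_{|I|=k}\ \sum_{j\in\mathbb N^{2k}}2^{-\varepsilon|j|}\,V_{j_I}(A_I),$$

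where $j_I$ is the restriction of $j$ to $I$. Each of the $k$ coordinates outside $I$ contributes a geometric series with sum $(1-2^{-\varepsilon})^{-1}\le2/\varepsilon$. For the coordinates in $I$, (7) and (5) give

$$
\begin{aligned}
\sum_{j\in\mathbb N^k}2^{-\varepsilon|j|}V_j(A_I)
&\le2^d\sum_{u\in\mathbb N^k}\ \prod_ig(u_i)\sum_{j\in\mathbb N^k}2^{-(1+\varepsilon)|j|}\,U_{j+u}(A_I)\\
&\le2^d\,Z(A_I)\sum_{u\in\mathbb N^k}\ \prod_i2^{(1+\varepsilon)u_i}g(u_i)\ \le\ 2^d\,24^k\,Z(A_I).
\end{aligned}
$$

Since $2\binom{2k}k\le4^k$ and $2^d\le4^k$, the total factor is at most $(768e^2/\varepsilon)^k\le(2^{13}/\varepsilon)^k$. •

We can now prove the main result. Put

$$h=\Big\lceil\log\frac{m+1}{d-1}\Big\rceil,\qquad D=(d-1)(h+1),\qquad C=2^{15},$$

so that $D=O(d\log m)$.

**Theorem 1** *Let the features have the form (1), with $\gamma\ge2$ and $2\le d\le m$, and let ties be broken as in Section 2. For all $N\ge1$ and $0<\varepsilon\le1$,*

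$$|\mathcal L_N|\le N^{1+\varepsilon}\,(C\gamma/\varepsilon)^D.\tag{8}$$

*Consequently $|\mathcal L_N|\le N\big(eC\gamma\,(1+D^{-1}\ln N)\big)^D$, and $|\mathcal L_N|\le KN$ for a number $K=(m\gamma)^{O(d\log m)}$ that does not depend on $N$.*

**Proof:** Extend the trellis to $k2^h\ge m+1$ steps, with one state and zero features at each added time. A *segment of level $\ell$* is the family of all paths between two given trellis nodes that are $2^\ell$ steps apart. Let $Z_\ell$ be the largest value of $Z$ on $k$ segments of level $\ell$.

A segment of level 0 has at most one member, so $Z_0\le2^k$. A segment of level $\ell\ge1$ is partitioned by its middle state into at most $\gamma$ products of two segments of level $\ell-1$. Lemmas 2 and 4 give

$$Z_\ell\le\gamma^k\,4^k\,(2^{13}/\varepsilon)^k\,Z_{\ell-1}=(C\gamma/\varepsilon)^k\,Z_{\ell-1}.$$

Fixing the states at the multiples of $2^h$ partitions $\mathcal X$ into at most $\gamma^{k-1}$ products of $k$ segments of level $h$. Let $x=(a_1,\dots,a_k)$ lie in one of these products, with $r_\theta(x)\le N$ in $\mathcal X$. By (F2) and (F3), $\prod_ir_\theta(a_i)\le N$. Taking $j_i=\lceil\log r_\theta(a_i)\rceil$ shows that $x$ is counted by some $U_j$ with $2^{|j|}\le2^kN$. The sum of these $U_j$ is at most $(2^kN)^{1+\varepsilon}Z_h$. Hence

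$$|\mathcal L_N|\le\gamma^{k-1}\,4^kN^{1+\varepsilon}\cdot2^k(C\gamma/\varepsilon)^{kh},$$

which implies (8).

Next take $\varepsilon=D/(D+\ln N)$. Then $N^\varepsilon\le e^D$, and the second bound follows. The third follows from it when $N\le\gamma^m$, and is trivial otherwise. •

Ordering by the best rank is the merging device used for universal decoding in [Feder and Lapidoth 1998]. Theorem 1 bounds its cost for the whole continuum of weights.

**Corollary 1** *Under the assumptions of Theorem 1:*

*(a) If $\mathcal X$ is sorted by increasing $r(x)$, then for every $\theta$ and every $N$ the first $KN$ entries contain the N-best list for $\theta$.*

*(b) Let $P_\theta(x)\propto\exp(\theta\cdot F(x))$ and $Q(x)\propto1/r(x)$ be distributions on $\mathcal X$. Then $\log(P_\theta(x)/Q(x))\le O(d\log m\,\log(m\gamma))$ for all $x$ and $\theta$.*

**Proof:** Part (a) restates $|\mathcal L_N|\le KN$. For (b), note that $P_\theta(x)\le1/r_\theta(x)\le1/r(x)$, and that

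$$\sum_x\frac1{r(x)}\le\sum_{j=0}^{\lceil m\log\gamma\rceil}2^{1-j}\,|\mathcal L_{2^j}|\le2K(m\log\gamma+2).\quad•$$

Part (b) bounds the minimax log-loss regret of a linear-chain conditional random field on a given trellis. It needs no bound on the features or the weights.

### 4.4 The algorithm

We now produce such a list without sorting $\mathcal X$. Let $d$ be fixed. The sequential algorithm of [Nilsson and Goldberger 2001] lists the $L$ best sequences for given weights in

$$O(\gamma^2m+m\gamma L+mL\log(mL))\tag{9}$$

operations, without knowing $L$ beforehand. In the log domain it only adds, subtracts and compares scores. It therefore implements our tie rule when it is run on the lexicographically ordered additive scores $(\theta\cdot F(x),F(x),-c(x))$, where $c(x)$ is the integer whose digits in base $\gamma$ are the states of $x$.

The idea is to mark about one sequence in $N$, and to find the convex hull of the marked feature vectors by optimizing in suitable directions, as in [Eisner and Severance 1976] and [Dobkin *et al.* 1986]. The list consists of the sequences met on the way. Marks are drawn when a sequence is first met and are stored in a trie.

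Given $0<\varepsilon\le1$ and $0<\delta<1$, put $\varepsilon'=\varepsilon/(d+2)$ and

$$T_N=\lceil N(2md\ln\gamma+3)\rceil,\qquad v_N=240\cdot2^d\,N^{\varepsilon'}(C\gamma/\varepsilon')^D.$$

**Procedure Probe($\theta$):**

1. *Run* the sequential algorithm with weights $\theta$. *Output* every listed sequence that has never been output before.
2. *Stop* after the first marked sequence, and return its feature vector.
3. If $\mathcal X$ is exhausted first, *end* the trial. Otherwise, if $T_N$ unmarked sequences are listed first, *abandon* the trial.

**Procedure Trial($N$):**

1. *Mark* the sequences afresh, independently with probability $1/N$.
2. *Set* $M=\{\text{Probe}(0)\}$.
3. *Describe* the convex hull of $M$ by inequalities $\theta^i\cdot z\le\beta_i$, and add $\text{Probe}(\theta^i)$ to $M$ for every $i$.
4. If $|M|>v_N$, *abandon* the trial. Otherwise, if $M$ has grown, return to step 3.

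**Procedure Universal list:** For $N=1,2,4,\dots,2^{\lceil m\log\gamma\rceil}$, run Trial($N$) independently $\lceil5\ln(\gamma^m/\delta)\rceil$ times.

A probe does not know where the first marked sequence lies, so it uses the anytime property of the sequential algorithm.

**Lemma 5** *Suppose that a trial is not abandoned, and that for some $\theta$ no marked sequence is ranked before $x$. Then the trial lists $x$.*

**Proof:** If a probe exhausts $\mathcal X$, the claim is clear. Otherwise let $H$ be the convex hull of the marked feature vectors. By (F1), every probe returns a vertex of $H$. In the last pass no probe finds a new point, so all the inequalities hold on $H$. Hence $H$ is the convex hull of $M$, and every vertex of $H$ has been returned.

If $F(x)\notin H$, then $F(x)$ violates one of the final inequalities. The corresponding probe lists $x$ before any marked sequence.

If $F(x)\in H$, take $\theta$ generic. No marked sequence has a higher score than $x$, so $F(x)$ is the vertex of $H$ of highest score. Some probe stopped at a marked sequence $w$ with $F(w)=F(x)$. The relative order of $w$ and $x$ does not depend on the weights, and $w$ is not before $x$. So that probe listed $x$. •

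## 5 Complexity issues

We count arithmetic operations, comparisons and coin tosses.

**Theorem 2** *Under the assumptions of Theorem 1, let $d$ be fixed, $0<\varepsilon\le1$ and $0<\delta<1$. With probability at least $1-\delta$, Universal list outputs every $x\in\mathcal X$ within its first*

$$r(x)^{1+\varepsilon}\,(\gamma/\varepsilon)^{O(\log m)}\log(2/\delta)$$

*operations. The implied constant depends only on $d$.*

**Proof:** Consider a trial with $N=2^j$. We first bound the probability that it is abandoned.

The size of $M$ is at most the number of winners among the marked sequences. By (7), (5) and (8) with $\varepsilon'$ in place of $\varepsilon$, this number has mean

$$V_j(\mathcal X)\le\frac{2^d}N\sum_{u\ge0}g(u)\,|\mathcal L_{2^uN}|\le24\cdot2^d\,N^{\varepsilon'}(C\gamma/\varepsilon')^D.$$

It therefore exceeds $v_N$ with probability at most $1/10$.

By (F1), every ranking of $\mathcal X$ comes from a region of an arrangement of fewer than $\gamma^{2m}$ hyperplanes in $\mathbb R^d$. So there are at most $\gamma^{2md}$ rankings. The probability that one of them begins with $T_N$ unmarked sequences is at most $\gamma^{2md}e^{-T_N/N}\le e^{-3}$.

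Now fix $x$, let $N=2^{\lceil\log r(x)\rceil}$, and choose $\theta$ with $r_\theta(x)=r(x)$. With probability at least $(1-1/N)^{N-1}\ge1/e$, nothing before $x$ is marked. By Lemma 5, one trial lists $x$ with probability at least $1/e-1/10-e^{-3}>1/5$. All the trials for this $N$ miss $x$ with probability at most $\delta\gamma^{-m}$. A union bound over $\mathcal X$ gives the probability $1-\delta$.

It remains to count operations. A trial makes at most $v_N$ passes through step 3, and each pass starts with $|M|\le v_N$. Exhaustive search finds the affine hull and the facets of the convex hull of $M$ in $O(v_N^{d+1})$ operations, giving $O(v_N^d)$ inequalities. By (9), a probe costs $N(m\gamma)^{O(1)}$ operations, including the trie operations. So a trial costs at most

$$v_N^{d+2}\,N\,(m\gamma)^{O(1)}\le N^{1+\varepsilon}(\gamma/\varepsilon)^{O(\log m)}.$$

Summing over the repetitions and over the powers of two below $2r(x)$ proves the theorem. •

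The factor $K$ in Theorem 1 cannot be essentially improved. We use the following result of [Carstensen 1983], also proved in [Mulmuley and Shah 2001]. There is a constant $c>0$ such that, for every large $n$, some acyclic graph with at most $n$ nodes and arc lengths $a_e+\lambda b_e$ has a source-to-sink distance with at least $n^{c\log n}$ linear pieces as a function of $\lambda$.

**Theorem 3** *Let $m$ be large, $\gamma=m$, $2\le d\le\sqrt m$ and $1\le N\le2^{m/2}$. The largest possible value of $|\mathcal L_N|$ is $N\,m^{\Theta(d\log m)}$.*

**Proof:** Theorem 1 gives the upper bound. For the lower bound, take the graph above with $n=\lfloor\sqrt m/2\rfloor$. Add a loop of length zero at the sink, and unroll the graph into a trellis with $n$ steps and arc features $(-a_e,-b_e)$. The convex hull of its feature vectors has at least $n^{c\log n}$ vertices.

Join $\lfloor d/2\rfloor$ copies in series, each using its own pair of feature coordinates. Append $\lceil\log N\rceil$ unrestricted binary steps with zero features. This uses at most $3m/4+1$ steps, and we pad to length $m$ with single states.

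The convex hull of all the feature vectors is now a product of polygons, and has $m^{\Omega(d\log m)}$ vertices. Each vertex is the feature vector of at least $N$ sequences. Under weights that expose this vertex, the N-best list consists of $N$ such sequences. Different vertices give disjoint lists. •

## 6 Conclusion

When the knowledge sources are sums of arc scores, their weights can be left open along with $N$. One list serves all weights and all $N$, and it delays each sequence by a factor of at most $(m\gamma)^{O(d\log m)}$. The same bound applies to any pool built by merging exact N-best lists with our tie rule, however the successive weights are chosen.

We have not optimized the constants, and the bounds are worst-case statements rather than practical estimates. Our matching lower bound concerns wide trellises. For fixed $\gamma$ and $d$ we have proved that $|\mathcal L_N|\le N^{1+\varepsilon}m^{O(\log(2/\varepsilon))}$. We do not know whether $|\mathcal L_N|\le N\,m^{O(1)}$ holds in that case.
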